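# The Exact Convergence Region of the Regularized Modified Gauss-Newton Method under a Center-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** George, 2013 proved that the modified Gauss-Newton method with a fixed Tikhonov parameter $\alpha$ converges when $\rho+\rho^2/2+\eta\le 1/4$. Here $\rho$ and $\eta$ bound $k_0\|x_0-\hat x\|$ and $k_0\delta/\sqrt\alpha$, and $k_0$ is the constant of a range condition that his proof uses only in its center form at $x_0$. Under that center condition, on a ball of radius $(1+\sqrt2)/k_0$, we determine all pairs $(\rho,\eta)$ that guarantee convergence for every operator, and the best linear rate for each pair. For exact data the radius increases from $0.2247\ldots$ to $\sqrt{\sqrt2-1}=0.6435\ldots$. For every pair outside the region we construct a quadratic operator whose even and odd iterates converge to different limits. We also find the sharp radius, $0.6469\ldots$, for the method with decreasing parameters. Sharpness refers to the center condition. Under George's stronger two-point hypothesis we show only that the exact-data radius lies between $0.6435\ldots$ and $1$.

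## 1. Introduction

Newton-type methods for nonlinear ill-posed problems need a good initial guess, but convergence theorems seldom say how good it really has to be. We answer this question for one such method. Consider

$$F(x)=y,\tag{1}$$

where $F:D(F)\subseteq X\to Y$ acts between real Hilbert spaces. Let $\hat x$ be a solution, and let the data satisfy $\|y-y^\delta\|\le\delta$. For an initial guess $x_0$, put $A_0:=F'(x_0)$ and $R_\alpha:=A_0^*A_0+\alpha I$.

In [1, 2], George studied the iteration

$$x_{n+1}=x_0-R_\alpha^{-1}A_0^*\big[F(x_n)-y^\delta-A_0(x_n-x_0)\big].\tag{2}$$

This is Bakushinskii's method [3] with both the derivative and the parameter held fixed. The hypothesis in [2], which goes back to Scherzer, Engl, and Kunisch [4], is the two-point condition

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|x-u\|\|v\|.\tag{3}$$

Throughout, $\rho>0$ and $\eta\ge0$ denote dimensionless bounds

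$$k_0\|x_0-\hat x\|\le\rho,\qquad k_0\delta/\sqrt\alpha\le\eta.\tag{4}$$

By treating the odd and even terms of (2) separately, George [2] obtained convergence and order optimal error bounds for

$$\rho+\rho^2/2+\eta\le 1/4.\tag{5}$$

This requires $\rho\le\sqrt{3/2}-1=0.2247\ldots$ and $\eta<1/4$.

The proofs in [2] use (3) only with $u=x_0$. Argyros and George [5] adopted this center condition as the hypothesis in order to widen the applicability of (2); see also Vasin and George [6]. Under it, the classical Kantorovich argument [7] gives convergence when $k_0\|x_1-x_0\|\le1/2$. Since $k_0\|x_1-x_0\|\le\rho+\rho^2/2+\eta/2$, that argument reaches $\rho=\sqrt2-1$ for exact data and $\eta=1$ as $\rho\to0$.

Frozen iterations with decreasing parameters $\alpha_n$ were analyzed by Mahale and Nair [8], Jin [9], and Kaltenbacher [10] under smallness assumptions. Optimal radii are known for the unregularized Gauss-Newton method with injective derivative, where a cycle of period two proves optimality [11]. We know of no corresponding result for (2).

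In this paper we assume the center condition on the ball of radius $(1+\sqrt2)/k_0$ about $x_0$. We prove that (4) guarantees the convergence of (2) **if and only if** $(\rho,\eta)$ lies in the region

$$\mathcal C:\quad\begin{cases}\eta\le\sqrt2\,(1-\rho),&0<\rho\le\sqrt2-1,\\[2pt] \eta^2\le2\sqrt2\,\big(\sqrt2-1-\rho^2\big),&\sqrt2-1\le\rho\le\sqrt{\sqrt2-1}.\end{cases}\tag{6}$$

The proof does not look for an invariant ball on which the iteration contracts. It shows that each large iterate must be offset by smaller ones, which bounds the product of the contraction factors.

Section 2 proves convergence. Section 3 gives error bounds and treats decreasing parameters. Section 4 constructs the extremal operators, Section 5 uses them to prove sharpness, and Section 6 concludes.

## 2. Convergence of the Method (2)

**Assumption 1.** $F$ is Fréchet differentiable on a closed ball $U\subseteq D(F)$ with center $x_0$. There is $k_0>0$ such that, for all $x\in U$ and $v\in X$, some $\Phi(x,v)\in X$ satisfies

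$$[F'(x)-A_0]v=A_0\Phi(x,v),\qquad\|\Phi(x,v)\|\le k_0\|x-x_0\|\|v\|.\tag{7}$$

Replacing $F$ by $x\mapsto k_0F(x_0+x/k_0)$ and the data by $k_0y^\delta$ preserves $A_0$, $\alpha$, $\rho$, and $\eta$. We therefore take $x_0=0$ and $k_0=1$ in Lemmas 3 and 4, in Theorem 5, and in all proofs.

For $r>0$ and $0\le b\le1$, write $\tau:=\sqrt{r^2+b^2}$ and define

$$\Gamma_b(r,\rho):=r^2-\frac\tau2(r^2+\rho^2)-(1-b)r\rho,\qquad \Gamma(r,\rho):=\max_{0\le b\le1}\Gamma_b(r,\rho).\tag{8}$$

We call $r$ *admissible* for $(\rho,\eta)$ if $\eta^2/4\le\Gamma(r,\rho)$. Let $\mathcal B$ be the set of pairs that have an admissible $r$.

*Remark 2.* The function $\Gamma$ is continuous and strictly decreasing in $\rho$. Since $\tau>b$ and $\tau\ge r$, every admissible $r$ satisfies $\rho<r<2$. Moreover,

$$\partial_b\Gamma_b=r(\rho-a),\qquad a:=\frac{b(r^2+\rho^2)}{2r\tau},\tag{9}$$

and $a$ increases with $b$. For $r>\rho$ the maximum is therefore attained at $b=\min\{1,\,2r^2\rho/(r^2-\rho^2)\}$, which gives

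$$\Gamma(r,\rho)=\begin{cases}r^2-\frac12\sqrt{1+r^2}\,(r^2+\rho^2),& r^2-\rho^2\le2r^2\rho,\\[2pt] \frac r2(r-\rho)(2-r-\rho),&\text{otherwise.}\end{cases}\tag{10}$$

In particular, $\mathcal C$ is the set of pairs for which $r=1$ is admissible.

For $\rho\ge1/2$ the first case of (10) always applies. Then $\Gamma\ge0$ means $\rho^2\le(\tau^2-1)(2/\tau-1)$ with $\tau=\sqrt{1+r^2}$. The right side is largest at the real root $\tau_*=1.4655\ldots$ of $\tau^3=\tau^2+1$. Hence $(\rho,0)\in\mathcal B$ if and only if

$$\rho\le\rho_*:=\sqrt{(\tau_*^2-1)(2/\tau_*-1)}=0.6469\ldots\tag{11}$$

The factorization in the next lemma is the usual integrated form of range invariance; see [10]. For (13) we integrate along a curved path, obtained from the classical Levi-Civita substitution $x\mapsto x^2$.

**Lemma 3.** *Under Assumption 1 there is a map $N:U\to X$ with $N(0)=0$ and $F(x)=F(0)+A_0(x+N(x))$ such that, for $x,u\in U$,*

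$$\|N(x)-N(u)\|\le\tfrac12(\|x\|+\|u\|)\,\|x-u\|,\tag{12}$$

$$\|N(x)-N(u)\|^2+\max\{\langle x,u\rangle,0\}^2\le\tfrac14(\|x\|^2+\|u\|^2)^2.\tag{13}$$

*Proof.* For $\xi\in Y$, let $f_\xi(x)=\langle F(x)-A_0x,\xi\rangle$. By (7), $\|f_\xi'(x)\|\le\|x\|\|A_0^*\xi\|$. Thus every piecewise smooth path $\sigma$ from $u$ to $x$ in $U$ gives

$$|f_\xi(x)-f_\xi(u)|\le\ell(\sigma)\|A_0^*\xi\|,\qquad \ell(\sigma):=\int_0^1\|\sigma\|\|\sigma'\|\,dt.$$

So $A_0^*\xi\mapsto f_\xi(x)-f_\xi(0)$ is a well-defined bounded linear functional on the range of $A_0^*$. Let $N(x)\in(\ker A_0)^\perp$ represent it. This yields the factorization and the bound $\|N(x)-N(u)\|\le\ell(\sigma)$.

The straight segment gives (12). If $\langle x,u\rangle\le0$, the broken line through $0$ gives (13).

If $\langle x,u\rangle>0$, identify the span of $x,u$ isometrically with $\mathbb R$ or $\mathbb C$ so that both points have argument in $(-\pi/4,\pi/4)$. The path $\sigma(t)=\sqrt{(1-t)u^2+tx^2}$ lies in $U$ and satisfies $|\sigma||\sigma'|=|x^2-u^2|/2$. Hence

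$$4\ell(\sigma)^2=\|x-u\|^2\|x+u\|^2=(\|x\|^2+\|u\|^2)^2-4\langle x,u\rangle^2.\qquad\square$$

With $P_\alpha:=R_\alpha^{-1}A_0^*A_0$, the iteration (2) now reads

$$x_{n+1}=P_\alpha\big[\hat x+N(\hat x)-N(x_n)\big]+R_\alpha^{-1}A_0^*(y^\delta-y).\tag{14}$$

We also need the firm nonexpansiveness of $P_\alpha$, in a form that includes the noise.

**Lemma 4.** *If $x=P_\alpha v+R_\alpha^{-1}A_0^*e$ and $\|e\|\le\delta$, then $\|x\|^2\le\langle x,v\rangle+\delta^2/(4\alpha)$.*

*Proof.* With $\xi=A_0(v-x)+e$ we have $\alpha x=A_0^*\xi$. Therefore $\alpha\langle x,x-v\rangle=\langle\xi,e-\xi\rangle\le\delta^2/4$. $\square$

The following product estimate allows the parameter to change from step to step.

**Theorem 5.** *Let $\|\hat x\|\le\rho$ and $\eta^2/4\le\Gamma_b(r,\rho)$. Let Assumption 1 hold with $U$ of radius $(1+\sqrt2)r$. Suppose that step $n$ of (2) uses a parameter $\alpha_n$ with $\delta/\sqrt{\alpha_n}\le\eta$. Put*

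$$s_n:=\|N(x_n)-N(\hat x)\|,\qquad \bar s:=(2-\tau)r-(1-b)\rho,\qquad \mu_n:=\frac{\|x_n\|^2+r^2}{2r^2}.$$

*Then every iterate so produced satisfies:*

(a) $x_n\in U$;

(b) $s_n<\bar s$;

(c) $\mu_0\mu_1\cdots\mu_n\le1$.

*Proof.* Let $c=1-\tau/2$ and

$$E(t)=\frac\tau2(t^2+\rho^2)+(1-b)\rho t,\qquad g(t)=t^2-\frac{\eta^2}4-E(t).$$

The hypothesis says that $g(r)\ge0$. Hence $cr\ge(1-b)\rho+\tau\rho^2/(2r)$, and so

$$c>0,\qquad \rho^2\le\bar s\le2cr.\tag{15}$$

The quadratic $g$ has leading coefficient $c$ and $g'(r)=\bar s$. Thus

$$g(t)\ge\bar s(t-r)+c(t-r)^2.\tag{16}$$

Put $m_n=\bar s-s_n$. We have $\hat x\in U$ because $\rho<r$, and $s_0\le\rho^2/2$ by (12). Therefore $m_0\ge\bar s/2>0$.

Suppose that $x_n\in U$ and $m_n>0$, and let $t=\|x_{n+1}\|$. By (14) and Lemma 4,

$$t^2-\eta^2/4\le\langle x_{n+1},\hat x\rangle+s_nt.\tag{17}$$

Since $\tau\ge b$, we have $\langle x_{n+1},\hat x\rangle\le\rho t\le E(t)$, so (17) gives $g(t)\le\bar st$. By (15) and (16), $c(t-r)^2\le\bar sr\le2cr^2$. Hence $x_{n+1}\in U$.

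We may now apply (13) to $x_{n+1}$ and $\hat x$. The Cauchy-Schwarz inequality in $\mathbb R^2$ gives

$$rs_{n+1}+b\langle x_{n+1},\hat x\rangle\le\frac\tau2(t^2+\rho^2).$$

Consequently $rs_{n+1}+\langle x_{n+1},\hat x\rangle\le E(t)$. Adding (17), we obtain $rs_{n+1}\le s_nt-g(t)$. Now use (16) and $c\ge\bar s/(2r)\ge m_n/(2r)$:

$$rm_{n+1}\ge m_nt+c(t-r)^2\ge m_n\Big(t+\frac{(t-r)^2}{2r}\Big)=r\mu_{n+1}m_n.\tag{18}$$

Thus $m_{n+1}>0$, which proves (a) and (b) by induction. Finally, (18) gives $\mu_1\cdots\mu_n\le m_n/m_0\le2$. Since $\mu_0=1/2$, this proves (c). $\square$

We can now prove the main convergence theorem. It applies to every pair in $\mathcal C$, since one may always take $r=1$.

**Theorem 6.** *Let (4) hold, let $r\le1$ be admissible for $(\rho,\eta)$, and let Assumption 1 hold with $U$ of radius $(1+\sqrt2)r/k_0$. Then the sequence (2) converges to a solution $x_\alpha^\delta$ of*

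$$A_0^*(F(x)-y^\delta)+\alpha(x-x_0)=0.\tag{19}$$

*Moreover, $\|x_\alpha^\delta-x_0\|\le r/k_0$ and*

$$\|x_n-x_\alpha^\delta\|\le q^n\|x_0-x_\alpha^\delta\|,\qquad q:=\frac{r\|A_0\|^2}{\|A_0\|^2+\alpha}<r.\tag{20}$$

*Proof.* Note that $q=r\|P_\alpha\|$. The inequality $r^2(t+t')^2\le(t^2+r^2)(r^2+t'^2)$ shows that

$$\tfrac12(\|x_n\|+\|x_{n-1}\|)\le r\sqrt{\mu_n\mu_{n-1}}.$$

By (12) and (14),

$$\|x_{n+1}-x_n\|\le q\sqrt{\mu_n\mu_{n-1}}\,\|x_n-x_{n-1}\|.$$

Theorem 5(c) now gives $\|x_{n+1}-x_n\|\le\sqrt2\,q^n\|x_1\|$. So $(x_n)$ is a Cauchy sequence in $U$, and its limit solves (19). If the limit had norm greater than $r$, then $\mu_n$ would tend to a number greater than $1$, contrary to Theorem 5(c).

Since $\frac12(\|x_n\|+r)\le r\sqrt{\mu_n}$, the same argument gives

$$\|x_{n+1}-x_\alpha^\delta\|\le q\sqrt{\mu_n}\,\|x_n-x_\alpha^\delta\|.$$

Multiplying these inequalities and using Theorem 5(c) proves (20). $\square$

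The rate also improves inside (5). At the corner $\rho=\sqrt{3/2}-1$, $\eta=0$, the factor per step in [2] approaches $1/2$, whereas $r=0.231$ is admissible there.

## 3. Error Analysis

Subtracting $\hat x$ from (14) gives, in the normalized variables,

$$\|x_{n+1}-\hat x\|\le\beta(\alpha)+s_n,\qquad \beta(\alpha):=\|\alpha R_\alpha^{-1}\hat x\|+\frac{\delta}{2\sqrt\alpha}.\tag{21}$$

### 3.1. Error Bounds under Source Conditions

We use the source condition of [2], with a normalized source element.

**Assumption 7.** We have $x_0-\hat x=\varphi(A_0^*A_0)v$ with $\|v\|\le1$. Here $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$ for $0\le\lambda\le\|A_0\|^2$.

**Theorem 8.** *Under Assumption 7 and the hypotheses of Theorem 6,*

$$\|x_n-\hat x\|\le\frac{q^n}{k_0}+6\Big(\varphi(\alpha)+\frac{\delta}{2\sqrt\alpha}\Big).\tag{22}$$

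*Proof.* Letting $n\to\infty$ in (21) and using (12), we get

$$\|x_\alpha^\delta-\hat x\|\le\beta(\alpha)+\tfrac12(r+\rho)\|x_\alpha^\delta-\hat x\|.$$

By Remark 2, $\rho\le\rho_*<2/3$, so $\frac12(r+\rho)<5/6$. Assumption 7 bounds the first term of $\beta(\alpha)$ by $\varphi(\alpha)$. Combining this with (20) gives (22). $\square$

Once $q^n\le k_0\delta/\sqrt\alpha$, the error is at most $6(\varphi(\alpha)+\delta/\sqrt\alpha)$. This is the type of estimate on which the a priori rule of [2] and the balancing principle [12] rest. Its constant stays bounded up to the boundary of $\mathcal C$.

### 3.2. Decreasing Parameters

**Theorem 9.** *Let Assumption 1 hold with $U$ of radius $3/k_0$. Suppose that $k_0\|x_0-\hat x\|<\rho_*$ and $x_0-\hat x\perp\ker A_0$. Run (2) with positive parameters $\alpha_n\downarrow0$. If $n_\delta\to\infty$ and $\delta/\sqrt{\alpha_{n_\delta}}\to0$ as $\delta\to0$, then $x_{n_\delta}\to\hat x$.*

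*Proof.* Choose $\rho$ with $\|\hat x\|<\rho<\rho_*$. Take $b=1$ and $r=\sqrt{\tau_*^2-1}\approx1.071$. Then

$$\Gamma_1(r,\rho)>0,\qquad(1+\sqrt2)r<3,\qquad\bar s=(2-\tau_*)r<0.58.$$

For small $\delta$, Theorem 5 therefore applies to all steps up to $n_\delta$.

Fix $0<\beta\le0.02$. Since $\hat x\perp\ker A_0$, there is $n_0$ such that $\beta(\alpha_n)\le\beta$ for $n_0\le n<n_\delta$ and all small $\delta$. Put $e_n=\|x_n-\hat x\|$. By (21) and Theorem 5(b), $e_n\le0.6$ for $n_0<n\le n_\delta$. For these $n$, (12) gives

$$s_n\le(\rho+e_n/2)e_n\le0.95\,e_n.$$

Inserting this into (21), we find $\limsup_{\delta\to0}e_{n_\delta}\le20\beta$. As $\beta$ is arbitrarily small, the theorem follows. $\square$

## 4. Construction of the Extremal Operators

The examples are perturbations of a scalar quadratic iteration.

**Lemma 10.** *Let $\eta^2/4=\Gamma(r,\rho)$ and $p:=4r^2/(4r^2+\eta^2)$. There are $\zeta_0,\omega\in\mathbb C$ with*

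$$|\zeta_0|=\rho,\qquad\operatorname{Re}\zeta_0>0,\qquad|\omega|=1,\qquad\kappa:=\operatorname{Re}\omega>0$$

*such that the following holds. Put $H(\zeta):=\operatorname{Re}(\zeta-\omega\zeta^2/2)$, $\theta:=p\kappa$, and $\gamma:=p(H(\zeta)-H(\zeta_0))$. Then*

$$h_\zeta(t):=p\Big(H(\zeta)+\frac\kappa2t^2\Big)+\eta\sqrt{p(1-p)}=r+\gamma+\frac\theta2(t^2-r^2).\tag{23}$$

*If $r\le1$, then $\theta r<1$. If $r$ maximizes $\Gamma(\cdot,\rho)$, then $\theta r=1$.*

*Proof.* Let $b$ be the maximizer in (8), and let $a$ be as in (9). Then $0<a\le\rho$ and $(1-b)(\rho-a)=0$. Put

$$\zeta_0=a+i\sqrt{\rho^2-a^2},\qquad s=\frac{r(r^2+\rho^2)}{2\tau}.$$

We have $|r^2-\zeta_0^2|^2=(r^2+\rho^2)^2-4r^2a^2=4s^2$. Define $\omega$ by $\omega(r^2-\zeta_0^2)=2s$. Then $|\omega|=1$, and $\kappa>0$ because $r>\rho$. Also,

$$r(a+s)=(1-b)r\rho+r(ba+s)=(1-b)r\rho+\frac\tau2(r^2+\rho^2)=r^2-\frac{\eta^2}4.$$

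It follows that $H(\zeta_0)+\kappa r^2/2=a+s=r-\eta^2/(4r)$. Since $\sqrt{p(1-p)}=2r\eta/(4r^2+\eta^2)$, we get $h_{\zeta_0}(r)=r$. This proves (23).

If $r\le1$ and $\theta r\ge1$, then $p=\kappa=r=1$. In that case $\eta=0$ and $\zeta_0^2$ is real, so $a=\rho$. Then $1=a+s=\rho+(1-\rho^2)/2$, which forces $\rho=1$ and contradicts $\rho<r$.

If $r$ maximizes $\Gamma(\cdot,\rho)$, it also maximizes $\Gamma_b(\cdot,\rho)$. Hence

$$0=\partial_r\Gamma_b=2r-s-\tau r-(1-b)a.$$

From $\kappa=(r^2+\rho^2-2a^2)/(2s)$ and $a/s=b/r^2$ we get $\kappa r^2=\tau r-ab$. Therefore $\kappa r^2=2r-(a+s)=r/p$, that is, $\theta r=1$. $\square$

Keep the notation of Lemma 10, fix $\alpha>0$, and let $0<\varepsilon<1$. For $x=(t,z,w)\in\mathbb R^3$, define

$$Q(x)=\Big(-\tfrac12\operatorname{Re}\big\{\omega[(t+iz)^2-w^2]\big\},\ 0,\ tw\Big),\qquad N(x)=(1-\varepsilon)Q(x)+\varepsilon\big(0,0,\tfrac12z^2\big).$$

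Since

$$4\|Q(x)\|^2\le(t^2-z^2-w^2)^2+4t^2z^2+4t^2w^2=\|x\|^4,$$

we have $\|N(x)\|\le\|x\|^2/2$. For each unit vector $\xi$, the Hessian of the quadratic form $\langle N(\cdot),\xi\rangle$ thus has norm at most $1$. Consequently $\|N'(x)-N'(u)\|\le\|x-u\|$.

Let $A_0$ be the positive diagonal matrix for which $P_\alpha=\operatorname{diag}((1-\varepsilon)p,\ \varepsilon,\ 1-\varepsilon)$. Set $x_0=0$ and $F(x)=A_0(x+N(x))$. Then

$$\|A_0^{-1}(F'(x)-F'(u))\|\le\|x-u\|\quad\text{for all }x,u.\tag{24}$$

In particular, Assumption 1 holds on every ball with $k_0=1$.

Choose $\zeta=\hat t+i\hat z$ near $\zeta_0$ with $\hat t>0$ and $\hat z\ne0$, and put

$$\hat x=\Big(\hat t,\ \hat z,\ -\frac{\varepsilon(1-\varepsilon^2)\hat z^2}{2(1+(1-\varepsilon)\hat t)}\Big),\qquad y^\delta=F(\hat x)+(\eta\sqrt\alpha,0,0).$$

The third component of $\hat x+N(\hat x)$ is then $\varepsilon^3\hat z^2/2$.

Write $x_n=(t_n,z_n,w_n)$ and set

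$$u_n=(1-\varepsilon)^2t_n,\qquad v_n=\tfrac12(1-\varepsilon)^4\theta w_n^2.$$

By (14), $w_1=(1-\varepsilon)\varepsilon^3\hat z^2/2\ne0$, and for $n\ge1$,

$$z_n=\varepsilon\hat z,\qquad w_{n+1}=-u_nw_n,\qquad u_{n+1}=h^\varepsilon(u_n)-v_n,\qquad v_{n+1}=u_n^2v_n.\tag{25}$$

Here $h^\varepsilon$ is a quadratic polynomial. As $\varepsilon\to0$, its coefficients tend to those of $h_\zeta$, while $(u_1,v_1)\to(h_\zeta(0),0)$ and $\|\hat x\|\to|\zeta|$.

The three coordinates play different roles. The regularization suppresses $z$, but $\hat z$ still enters the first component of the data and pushes $t_n$ past $\hat t$. The coordinate $w$ is multiplied by $-u_n$ at each step, so it grows once $u_n$ exceeds $1$.

## 5. Examples Showing Sharpness

In this section an *example* is a quadratic operator on $\mathbb R^2$ or $\mathbb R^3$ satisfying (24), with $x_0=0$ and $k_0=1$, together with a solution and data.

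**Theorem 11.** *Let $\alpha>0$, $\rho>0$, and $\eta\ge0$.*

(a) *Let $(\rho,\eta)\in\mathcal C$, and let $r$ be its least admissible number. For every $q'<r$ there is an example satisfying (4) with $\liminf_n\|x_n-x_\alpha^\delta\|^{1/n}>q'$.*

(b) *If $(\rho,\eta)\notin\mathcal C$, there is an example satisfying (4) in which $(x_{2n})$ and $(x_{2n+1})$ converge to different limits.*

(c) *If $(\rho,\eta)\notin\mathcal B$, there is an example satisfying (4) in which $\|x_n\|\to\infty$ and (19) has no solution.*

*Proof.* In each case we apply Section 4 to $(\lambda\rho,\lambda\eta)$ for a suitable $\lambda\in(0,1)$. Then (4) holds when $\zeta$ is close to $\zeta_0$ and $\varepsilon$ is small. Since $H$ is harmonic and nonconstant, there are points $\zeta$ arbitrarily close to $\zeta_0$ with $\gamma>0$ and $\hat z\ne0$. We always choose such a point first, and $\varepsilon$ afterwards.

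(a) Let $r_\lambda$ be the least admissible number for $(\lambda\rho,\lambda\eta)$. By continuity, it satisfies the equality required in Lemma 10. By strict monotonicity, $r_\lambda<r\le1$. Every limit point of $r_\lambda$ as $\lambda\uparrow1$ is admissible for $(\rho,\eta)$, so $r_\lambda\to r$. Fix $\lambda$ with $r_\lambda>q'$.

The map $(u,v)\mapsto(h_{\zeta_0}(u)-v,\,u^2v)$ has the fixed point $(r_\lambda,0)$, with eigenvalues $\theta r_\lambda$ and $r_\lambda^2$ in $(0,1)$. The orbit of $(h_{\zeta_0}(0),0)$ has positive, increasing first coordinate and converges to this point.

In a suitable norm, the map contracts a small ball about the fixed point into its interior. This property persists under small changes of the coefficients and the starting point, and so does the entry of the orbit into the ball. Hence, for $\zeta$ near $\zeta_0$ and small $\varepsilon$, the sequence (25) has $u_n>0$ for all $n\ge1$ and $u_n\to u_\infty\in(q',1)$. Therefore $w_n\to0$ and $|w_n|^{1/n}\to u_\infty$. Since $\|x_n-x_\alpha^\delta\|\ge|w_n|$, this proves (a).

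(b) The function $\Gamma(1,\lambda\rho)-\lambda^2\eta^2/4$ equals $1/2$ at $\lambda=0$ and is negative at $\lambda=1$. Take a zero $\lambda$ and apply Lemma 10 with $r=1$. Then $0<\theta<1$. Put $L=2/(1-\theta)$ and write

$$h^\varepsilon(1+d)=1+c_0+c_1d+c_2d^2.$$

Here $(c_0,c_1,c_2)\to(\gamma,\theta,\theta/2)$ as $\varepsilon\to0$. Because $1+\theta L=L-1$, for small $\gamma$ and then all small $\varepsilon\ge0$ the $c_i$ are positive and

$$1+c_1L+c_2L^2c_0<L\big(1-(2L+L^2c_0)c_0\big).\tag{26}$$

We claim that the triangle

$$\Delta=\{(u,v):\ v>0,\ \ 0\le u-1\le L(c_0-v)\}$$

is invariant under (25). Let $(u,v)\in\Delta$ have image $(u^+,v^+)$, and put $d=u-1$ and $j=c_0-v$. Then $v^+\ge v>0$ and

$$0\le u^+-1=j+c_1d+c_2d^2\le(1+c_1L+c_2L^2c_0)\,j,$$

$$c_0-v^+=j-(2d+d^2)v\ge\big(1-(2L+L^2c_0)c_0\big)\,j.$$

The claim follows from (26).

Next we show that the orbit enters $\Delta$. The function $h_\zeta$ increases on $[0,\infty)$ and satisfies $h_\zeta(t)>t$ on $[0,1]$. By (26) at $\varepsilon=0$, it also satisfies $h_\zeta(1+L\gamma)<1+L\gamma$. Its orbit from $0$ therefore increases to a point of $(1,1+L\gamma)$, and lies in that interval at some step $m$. By continuity, for small $\varepsilon>0$ we have $u_1,\dots,u_m>0$, hence $v_m>0$, and $(u_m,v_m)\in\Delta$.

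From step $m$ on, $v_n$ is nondecreasing and bounded by $c_0$, so it has a positive limit. It follows that $u_n=\sqrt{v_{n+1}/v_n}\to1$. Thus $t_n$ and $z_n$ converge, while $|w_n|$ has a positive limit and $w_n$ alternates in sign. This proves (b).

(c) Let $\lambda$ be the largest number in $(0,1)$ with $(\lambda\rho,\lambda\eta)\in\mathcal B$. It exists because small $\lambda$ qualify and admissible numbers lie in $[\lambda\rho,2]$. Let $r$ be admissible for this pair. By the maximality of $\lambda$, the function $\Gamma(\cdot,\lambda\rho)$ never exceeds $\lambda^2\eta^2/4$. So $r$ maximizes it, and Lemma 10 gives $\theta r=1$. Hence

$$h_\zeta(t)-t=\gamma+\frac{(t-r)^2}{2r}.\tag{27}$$

Delete the third coordinate from the construction, setting $w=0$ in $N$. For $n\ge1$ we then have $z_n=\varepsilon\hat z$ and $t_{n+1}=\tilde h(t_n)$, where the coefficients of the quadratic $\tilde h$ tend to those of $h_\zeta$ as $\varepsilon\to0$. For small $\varepsilon$, (27) gives $\tilde h(t)\ge t+\gamma/2$ for all real $t$. Therefore $t_n\to\infty$. A solution of (19) would have $z=\varepsilon\hat z$ and $t=\tilde h(t)$, which is impossible. $\square$

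The radius in Theorem 9 cannot be enlarged either, whatever parameter sequence is prescribed.

**Theorem 12.** *Let $\rho>\rho_*$, and let $(\alpha_n)$ be any bounded positive sequence. There is an example with exact data and $\|x_0-\hat x\|\le\rho$ for which (2), run with the parameters $\alpha_n$, satisfies $\|x_n\|\to\infty$.*

*Proof.* Take $\omega$ and $\zeta$ from the proof of Theorem 11(c) with $\eta=0$, so that $p=1$. On $\mathbb R^2$, let

$$N(t,z)=\big(-\tfrac12\operatorname{Re}\{\omega(t+iz)^2\},\,0\big),\qquad A_0=\operatorname{diag}(1/\varepsilon,\varepsilon),\qquad \hat x=(\hat t,\hat z).$$

For $F(x)=A_0(x+N(x))$, (14) becomes

$$t_{n+1}=\frac{H(\zeta)+\frac12\operatorname{Re}\{\omega(t_n+iz_n)^2\}}{1+\varepsilon^2\alpha_n},\qquad z_{n+1}=\frac{\varepsilon^2\hat z}{\varepsilon^2+\alpha_n}.$$

Assume $\varepsilon^2\sup_n\alpha_n\le1$. Since $|z_n|\le|\hat z|$ and $\kappa>0$, there is $M>0$, independent of $n$ and $\varepsilon$, such that $t_n\ge M$ implies $t_{n+1}\ge2t_n$.

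For fixed $n$, as $\varepsilon\to0$, $t_n$ tends to the $n$th iterate of $h_\zeta$ at $0$. By (27), one of these iterates exceeds $M$. Hence $t_n\to\infty$ for small $\varepsilon$. $\square$

*Remark 13.* The examples become ill-posed on taking the direct sum with a compact injective linear operator on $\ell^2$, with zero data in that summand. This changes neither (24) nor the iterates.

The failure in Theorem 11(b) is not caused by a competing solution. For small $\gamma$ and $\varepsilon$, the orbit stays in the ball of radius $4/3$ and $\|\hat x\|<2/3$. By (12), every other solution of (1) has norm at least $2-\|\hat x\|>4/3$.

*Remark 14.* The thresholds come from the regularization. If $A_0$ is invertible and $\alpha=\delta=0$, the normalized errors obey the familiar bounds $e_1\le\rho^2/2$ and $e_{n+1}\le(\rho+e_n/2)e_n$. These give convergence for all $\rho<2\sqrt2-2=0.828\ldots$.

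Accordingly, the operators in Theorem 11 depend on $\alpha$. That theorem limits criteria stated in terms of (4), such as (5). It makes no claim about one fixed operator as the fixed parameter $\alpha$ tends to $0$.

*Remark 15.* Since (3) implies (7), Theorems 5, 6, 8, and 9 also hold under (3) on the same balls. We do not claim that the examples above satisfy (3) with the same $k_0$.

Under (3), the exact-data radius still cannot exceed $1$. On $\mathbb R$, take $F(x)=\sigma(x+x|x|/2)$ with $\sigma>0$, $x_0=0$, and $\hat x=\rho>1$. Then (3) holds with $k_0=1$, and (2) iterates the injective map

$$T(x)=\frac{\sigma^2}{\sigma^2+\alpha}\Big(\rho+\frac{\rho^2}2-\frac{x|x|}2\Big).$$

For large $\sigma$, its only fixed point is close to $\rho$ and is repelling. By injectivity the orbit of $0$ never lands on that point, so it does not converge.

## 6. Conclusion

Under the center condition on a sufficiently large ball, the bounds (4) guarantee convergence of (2) precisely on the region $\mathcal C$, and the least admissible $r$ is the best linear rate valid for all operators. They guarantee boundedness precisely on the slightly larger region $\mathcal B$, whose exact-data endpoint $\rho_*$ is the sharp radius for decreasing parameters. Immediately outside $\mathcal C$, the even and odd terms that [2] estimates separately can have different limits. For the two-point condition (3), the exact-data radius lies in $\big[\sqrt{\sqrt2-1},\,1\big]$, and its value remains undetermined.

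## References

[1] S. George, "On convergence of regularized modified Newton's method for nonlinear ill-posed problems," *Journal of Inverse and Ill-Posed Problems*, vol. 18, no. 2, pp. 133–146, 2010.

[2] S. George, "Newton-type iteration for Tikhonov regularization of nonlinear ill-posed problems," *Journal of Mathematics*, vol. 2013, 2013.

[3] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss-Newton method," *Computational Mathematics and Mathematical Physics*, vol. 32, no. 9, pp. 1353–1359, 1992.

[4] O. Scherzer, H. W. Engl, and K. Kunisch, "Optimal a posteriori parameter choice for Tikhonov regularization for solving nonlinear ill-posed problems," *SIAM Journal on Numerical Analysis*, vol. 30, no. 6, pp. 1796–1838, 1993.

[5] I. K. Argyros and S. George, "Expanding the applicability of a modified Gauss-Newton method for solving nonlinear ill-posed problems," *Applied Mathematics and Computation*, vol. 219, no. 21, pp. 10518–10526, 2013.

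[6] V. Vasin and S. George, "Expanding the applicability of Tikhonov's regularization and iterative approximation for ill-posed problems," *Journal of Inverse and Ill-Posed Problems*, vol. 22, no. 4, pp. 593–607, 2014.

[7] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd edition, Pergamon Press, Oxford, UK, 1982.

[8] P. Mahale and M. T. Nair, "A simplified generalized Gauss-Newton method for nonlinear ill-posed problems," *Mathematics of Computation*, vol. 78, no. 265, pp. 171–184, 2009.

[9] Q. Jin, "On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems," *Mathematics of Computation*, vol. 79, no. 272, pp. 2191–2211, 2010.

[10] B. Kaltenbacher, "Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance," arXiv:2209.12596.

[11] O. P. Ferreira, M. L. N. Gonçalves, and P. R. Oliveira, "Local convergence analysis of Gauss-Newton's method under majorant condition," arXiv:1003.5004.

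[12] S. Pereverzev and E. Schock, "On the adaptive selection of the parameter in regularization of ill-posed problems," *SIAM Journal on Numerical Analysis*, vol. 43, no. 5, pp. 2060–2076, 2005.
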